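\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\supp}{supp}

\title{A Critical Patience Time for Fluid Models\\ of Many-server Queues with Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fluid model of a many-server queue forgets its initial state if any two solutions fed by the same arrivals merge in the long run. We ask how patient the customers must be for this to happen under every bounded time-varying arrival rate. The service time distribution is continuous with finite mean, and the patience time distribution is Lipschitz. When the service time has support $[a,b]$, the answer is exact: the patience distribution must be strictly increasing up to the maximal patience time $d\le\infty$, and $d\ge N(a-b/2)$ must hold for every odd $N\ge1$ with $2N(b-a)<b$. Below this threshold, periodic arrivals can produce a response with a longer period. For such service times and strictly increasing patience distributions, every response to periodic arrivals is asymptotically periodic, and the ratio of the periods is bounded in terms of the service distribution alone.
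\end{abstract}

\section{Introduction}

In this paper, we study how long the fluid model of a many-server queue with abandonment remembers where it started. Service and patience times are generally distributed, and the arrival rate is any bounded function of time. The model goes back to \citet{W06}. Measure-valued versions were obtained as limits of stochastic systems by \citet{KR10} and \citet{Z13}. For time-varying arrivals, see also \citet{LW12}, \citet{KP15} and \citet{LZ19}.

When the arrival rate is constant, forgetting the initial state means converging to a unique equilibrium. This is the subject of \citet{LZ14} and of \citet{AKKR}. The latter treat the overloaded case when the service hazard rate is decreasing, or bounded away from zero and infinity. The patience distribution plays a small part in this theory. Mainly, it has to single out one equilibrium.

When the arrival rate varies, there is no equilibrium, but two solutions may still merge. The closest earlier work is \citet{LW11a}, who call this property asymptotic loss of memory. They prove it, with convergence to a periodic steady state under periodic data, for exponential service times and abandonment rates bounded away from zero. \citet{P13} treats the periodic Markovian model. In the other direction, \citet{LW11b} show that memory persists when service times are deterministic. It is tempting to conclude that randomness in the service times, together with uniqueness of the equilibria, is enough to erase the initial state.

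We show that this is false, and that what is missing is a definite amount of patience. Suppose that the service distribution is continuous with support $[a,b]$, and that the patience distribution is Lipschitz and strictly increasing up to its endpoint $d$. Then the initial state is forgotten under all bounded arrival rates if and only if $d$ is at least
\begin{equation}\label{eq:dstar}
 d^*(a,b)=\max\bigl\{N(a-b/2):\ N\ge1\text{ odd},\ 2N(b-a)<b\bigr\},
\end{equation}
where the maximum of the empty set is $0$. The threshold ignores the shapes of both distributions, and it is discontinuous. If service takes between 50 and 60 minutes, the critical patience time is 20 minutes. If service takes between 51 and 60 minutes, it is 63 minutes. We know of no earlier work that raises the question of such a threshold. We also prove loss of memory for every continuous service distribution with finite mean, if the patience distribution is as above and either $d=\infty$ or the arrival rate is bounded away from zero. Finally, we describe the response to periodic arrivals below the threshold.

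The question was suggested by the comparison lemma of \citet[Lemma~3 of the arXiv version]{LZ14}, which orders the cumulative flows into service of two models. The dynamics of this flow preserve order and commute with the addition of constants. By a principle of \citet{CT80}, such dynamics cannot increase distances in the supremum norm. It remains to decide when the distance can fail to decrease. Following the proof of the renewal theorem in \citet[Chapter~XI]{F71}, we pass to a limit of time shifts in which the difference of two solutions attains its extremes. The new steps are a rule for how these extremes propagate through idle periods, and a counting argument that extracts \eqref{eq:dstar} from the rule. Our bound on periods uses a theorem on nonexpansive maps from \citet{N90}. We use none of the earlier convergence theorems for the fluid model.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} derives the propagation rule and explains the threshold informally. The proofs are completed in Section~\ref{sec:proofs}, with the help of the lemmas in Appendix~\ref{sec:aux}. Section~\ref{sec:conclusion} lists what is left open.

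\section{Fluid Models with Time-varying Arrivals}\label{sec:model}

We follow the notation of \citet{LZ14}, without the bars. Thus $C_x=(x,\infty)$ and $F^c=1-F$. Distribution functions vanish on $(-\infty,0]$. We write $G*h(t)=\int h(t-x)\,dG(x)$, and $G^{n*}$ is the $n$-fold convolution of $G$. The standing assumption of that paper is also ours.

\begin{assumption}\label{as:GF}
The service time distribution $G$ is continuous and has mean $1/\mu<\infty$. The patience time distribution $F$ is Lipschitz, with constant $L$.
\end{assumption}

Let $d=\sup\{x:F(x)<1\}\in(0,\infty]$ be the \emph{maximal patience time}. Fix a density $f$ of $F$ with $0\le f\le L$ that vanishes outside $(0,d)$. An \emph{arrival rate} is a measurable function $\lambda:\R\to[0,\Lambda]$, for some $0<\Lambda<\infty$. Its values at negative times describe the initial queue. For $s\le t$, put
\[
 q(s,t)=\int_s^t\lambda(v)F^c(t-v)\,dv,\qquad r(s,t)=\int_s^t\lambda(v)f(t-v)\,dv .
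\]
These are the queue length and the abandonment rate at time $t$ when the head of the line arrived at time $s$.

Let $\beta(t)\le t$ be the arrival time of the head of the line, and let $w(t)=t-\beta(t)$. Let $A(t)$ be the cumulative flow into service, with $A=0$ on $(-\infty,0]$. The state $\cX(t)=(\cR(t),\cZ(t))$ records the remaining patience times in the queue and the remaining service times in the server pool. For $x\ge0$,
\begin{align}
 \cR(t)(C_x)&=\int_{\beta(t)}^t\lambda(v)F^c(x+t-v)\,dv,\label{eq:R}\\
 \cZ(t)(C_x)&=z(x+t)+\int_{-\infty}^tG^c(x+t-s)\,dA(s),\label{eq:Z}
\end{align}
where $z(x)=\cZ(0)(C_x)$. Set $Q(t)=\cR(t)(C_0)=q(\beta(t),t)$, $Z(t)=\cZ(t)(C_0)$ and $X=Q+Z$. A \emph{solution} of the fluid model $(\lambda,F,G)$ is a pair of nondecreasing functions $A$ and $\beta$, with $A$ continuous, such that for $0\le t\le u$,
\begin{gather}
 A(u)+Q(u)=A(t)+Q(t)+\int_t^u\bigl[\lambda(y)-r(\beta(y),y)\bigr]dy,\label{eq:balance}\\
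 Z(t)\le1,\qquad Q(t)\,(1-Z(t))=0.\label{eq:nonidling}
\end{gather}
For constant $\lambda$, equations \eqref{eq:balance} and \eqref{eq:Z} are (4.7) and (4.8) in the arXiv version of \citet{LZ14}.

We always replace $\beta(t)$ by the largest $s\le t$ with $q(s,t)=Q(t)$. Between the old and the new value, $\lambda(v)F^c(t'-v)=0$ for almost every $v$ and all $t'\ge t$. So the replacement changes none of the equations and keeps $\beta$ nondecreasing. With this convention, $w(t)=0$ exactly when $Q(t)=0$.

An initial condition $(\beta(0),z)$ is \emph{valid} if $z$ is continuous and decreases to $0$, and \eqref{eq:nonidling} holds at time $0$. Each valid initial condition gives exactly one solution (Lemma~\ref{lem:exist}). A solution viewed from a later time is again a solution, for the shifted arrival rate.

\section{Loss of Memory and the Critical Patience Time}\label{sec:results}

We measure the distance between two states by
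\[
 \|\cX_1-\cX_2\|=\sup_{x\ge0}|\cR_1(C_x)-\cR_2(C_x)|+\sup_{x\ge0}|\cZ_1(C_x)-\cZ_2(C_x)|.
\]
The model $(\lambda,F,G)$ \emph{forgets its initial state} if $\|\cX_1(t)-\cX_2(t)\|\to0$ as $t\to\infty$ for any two solutions with valid initial conditions. Recall \eqref{eq:dstar}, and set $d^*(a,\infty)=0$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:GF}, suppose that $\supp G$ is an interval with endpoints $0\le a<b\le\infty$. Then $(\lambda,F,G)$ forgets its initial state for every bounded arrival rate $\lambda$ if and only if $F$ is strictly increasing on $[0,d)$ and $d\ge d^*(a,b)$.
\end{theorem}

The threshold is zero when $b\ge2a$. It jumps as $a/b$ passes $5/6$, $9/10$, $13/14,\dots$, and it tends to infinity as $a\uparrow b$.

Each direction of Theorem~\ref{thm:main} comes from a more general statement. A \emph{complete solution} satisfies \eqref{eq:R}--\eqref{eq:nonidling} for all real times, with $z\equiv0$ and $w$ bounded. Here $A$ need not vanish at negative times, and it matters only up to an additive constant. Complete solutions take the place of equilibrium states.

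\begin{theorem}\label{thm:forget}
Under Assumption~\ref{as:GF}, let $F$ be strictly increasing on $[0,d)$ and let $0\le\lambda\le\Lambda$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $d=\infty$;
\item[(ii)] $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$;
\item[(iii)] $\supp G\supset[a,b]$ for some $a<b$ with $d\ge d^*(a,b)$.
\end{enumerate}
Then there is exactly one complete solution $\cX_*$, and $\|\cX(t)-\cX_*(t)\|\to0$ for every valid initial condition. Given $w_0<\infty$ and a function $z_0$ that tends to $0$ at infinity, the convergence is uniform over all such $\lambda$ and all initial conditions with $w(0)\le w_0$ and $z\le z_0$.
\end{theorem}

By uniqueness, $\cX_*$ has every period that $\lambda$ has. The next result shows how this fails when customers are less patient.

\begin{theorem}\label{thm:sub}
Under Assumption~\ref{as:GF}, let $\supp G\subset[a,b]$. Let $k\ge2$ and $N\ge1$ be coprime integers with
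\[
 kN(b-a)<b,\qquad d<N\bigl(b/k-(b-a)\bigr).
\]
Then there is a bounded arrival rate with a period $P$ for which the solution started empty has period $kP$, with $X(kP)=0$ and $X(jP)=1$ for $j=1,\dots,k-1$.
\end{theorem}

Longer periods of this kind are the only new behavior that periodic arrivals can cause, in the following sense.

\begin{theorem}\label{thm:period}
Under Assumption~\ref{as:GF}, let $F$ be strictly increasing on $[0,d)$ and let $\supp G$ contain an interval of positive length. There is an integer $K\ge1$, depending only on $G$, with the following property. If $\lambda$ is bounded and has period $P$, then every complete solution has period $KP$, and every solution with a valid initial condition satisfies
\[
 \lim_{t\to\infty}\|\cX(t+KP)-\cX(t)\|=0 .
\]
If moreover $G$ has a finite second moment and the initial workload $\int_0^\infty z(x)\,dx$ is finite, then $\|\cX(t)-\cX_*(t)\|\to0$ for some complete solution $\cX_*$.
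\end{theorem}

\section{Preliminary Analysis}\label{sec:prelim}

Define two auxiliary processes, $E=A+Q$ and $Y=A+1-Z$. They are the cumulative supplies of customers and of free servers. By \eqref{eq:Z}--\eqref{eq:nonidling} and Fubini's theorem,
\begin{equation}\label{eq:system}
 A=E\wedge Y,\qquad Q=(E-Y)^+,\qquad Y=1-z+G*A,\qquad E'(t)=\lambda(t)-r(\beta(t),t)\ \text{ a.e.}
\end{equation}
Fix constants $\delta,p,\ell>0$, depending only on $G$, such that
\begin{equation}\label{eq:constants}
 p=G^c(\delta),\qquad \frac1p\sum_{k\ge0}G^c(\ell+k\delta)\le\frac14 .
\end{equation}
Since $Z\le1$, equation \eqref{eq:Z} gives
\begin{equation}\label{eq:incr}
 A(t)-A(t-\delta)\le1/p .
\end{equation}

We also need a bound that expresses service in order of arrival. Let $t\le u$. For $y\in[t,u]$ we have $r(\beta(y),y)\ge\int_{\beta(u)}^u\lambda(v)f(y-v)\,dv$. Hence the abandonment during $[t,u]$ is at least $\int_{\beta(u)}^u\lambda(v)F^c(t-v)\,dv-Q(u)$. Also $Q(t)+\int_t^u\lambda=\int_{\beta(t)}^u\lambda(v)F^c(t-v)\,dv$. So \eqref{eq:balance} yields
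\begin{equation}\label{eq:fcfs}
 A(u)-A(t)\le\int_{\beta(t)}^{\beta(u)}\lambda(v)F^c(t-v)\,dv .
\end{equation}

Now take two solutions with the same arrival rate. Write $r_i(t)=r(\beta_i(t),t)$ and $\Delta_A=A_1-A_2$, and define $\Delta_E$ and $\Delta_Y$ likewise. Then
\begin{equation}\label{eq:diff}
 \Delta_E-\Delta_A=Q_1-Q_2,\qquad \Delta_E'=r_2-r_1\ \text{ a.e.},\qquad Q_1(t)\ge Q_2(t)\ \Rightarrow\ r_1(t)\ge r_2(t).
\end{equation}
For two complete solutions, put
\[
 M=\sup_\R\,(\Delta_A\vee\Delta_E),\qquad m=\inf_\R\,(\Delta_A\wedge\Delta_E).
\]
These are finite by Lemma~\ref{lem:compare}, and $m=M$ exactly when the solutions coincide. Call the pair \emph{extremal} if both $M$ and $m$ are attained in every closed interval of length $\ell$.

Any pair of complete solutions produces an extremal pair. Take $t_n\to-\infty$, shift time by $t_n$, and subtract $A_2(t_n)$ from both $A_1$ and $A_2$. By Lemmas~\ref{lem:shift} and~\ref{lem:compare}(b), a subsequence converges locally uniformly to an extremal pair with the same $m$ and $M$. Its arrival rate is a weak-$*$ limit of shifts of $\lambda$.

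For an extremal pair with $m<M$, call a time $t$ \emph{red} if $\Delta_A(t)=M$ and \emph{blue} if $\Delta_A(t)=m$. Colors spread into the past by the following rule.

\begin{lemma}\label{lem:rule}
Let $F$ be strictly increasing on $[0,d)$, and consider an extremal pair with $m<M$. Every closed interval of length $\ell$ contains both colors. For each colored $t$ there is $\phi(t)\in[t-\ell,t]$ such that $[\phi(t),t]$ and $\phi(t)-\supp G$ have the color of $t$. If $t$ is red and $Z_2(t)=1$, then $\phi(t)=t$.

Call $t$ a \emph{reset} if $\phi(t)<t$. If $t$ is a reset and $u=\phi(t)$, then $d<\infty$, $Q_1(t)=Q_2(t)=0$, and for $i=1,2$,
\begin{align}
 A_i(u)-A_i(u-h)&\le\Lambda Lh^2/2&&\text{for }0\le h\le d,\label{eq:flat}\\
 A_i(u)-A_i(y)&\le\Lambda(u-d-y)^+&&\text{for }y\le u\text{ with }Q_i(y)=0.\label{eq:delay}
\end{align}
\end{lemma}

\begin{proof}
Exchanging the solutions exchanges the colors, so we treat only red.

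We first show that $\Delta_E(t)=M$ forces $t$ to be red. Otherwise $Q_1(t)>Q_2(t)$, and there are $s<s'<t$ with $Q_1(t)>q(s,t)>q(s',t)>Q_2(t)$. By continuity, there is $h\in(0,t-s')$ such that $\beta_1<s$ and $\beta_2>s'$ on $[t-h,t]$. Then
\[
 \Delta_E(t-h)-\Delta_E(t)=\int_{t-h}^t(r_1-r_2)\ge\int_s^{s'}\lambda(v)\bigl[F(t-v)-F(t-h-v)\bigr]dv .
\]
Since $q(s,t)>q(s',t)$, the set of $v\in[s,s']$ with $\lambda(v)>0$ and $t-v<d$ has positive measure. So the last integral is positive, contradicting $\Delta_E\le M$. In particular, every closed interval of length $\ell$ contains a red time, and likewise a blue time.

Let $t$ be red with $Z_2(t)=1$. Then $A_2(t)=Y_2(t)$, so $M=\Delta_A(t)\le\Delta_Y(t)=G*\Delta_A(t)\le M$. As $\Delta_A$ is continuous, $t-\supp G$ is red. We set $\phi(t)=t$.

Let $t$ be red with $Z_2(t)<1$. Then $Q_2(t)=0$ and $M\ge\Delta_E(t)=M+Q_1(t)$. So $Q_1(t)=0$ and $\Delta_E(t)=M$. Let $[u,t]$ be the longest interval ending at $t$ on which $\Delta_E=M$. This interval is red, so $u\ge t-\ell$. We set $\phi(t)=u$.

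We claim that $w_2(u-)\ge d$. If not, then $w_2\le d'<d$ on a left neighborhood of $u$. On that neighborhood, with $c=L/F^c(d')$,
\[
 r_2-r_1\le c\,(Q_2-Q_1)^+\le c\,(M-\Delta_E).
\]
Hence $M-\Delta_E(y)\le c\int_y^u(M-\Delta_E)$ there. Gronwall's inequality gives $\Delta_E=M$ on the neighborhood, contrary to the choice of $u$. This proves the claim, and so $d<\infty$.

By the claim, $Q_2>0$ just before $u$, so $Z_2(u)=1$. Thus $u<t$, and $u-\supp G$ is red by the previous case. Continuity of $Q_2$ gives $Q_2(u)=q(\beta_2(u-),u)=q(u-d,u)$. Also $Q_1(u)=Q_2(u)$, because $\Delta_A(u)=\Delta_E(u)$. It follows that $\beta_i(u)\ge u-d$ and that $\lambda=0$ a.e.\ on $[u-d,\beta_i(u)]$. So \eqref{eq:fcfs} gives, for $y\le u$,
\[
 A_i(u)-A_i(y)\le\Lambda\int_{\beta_i(y)\wedge(u-d)}^{u-d}F^c(y-v)\,dv .
\]
For $y=u-h$, the integral is at most $\int_{d-h}^dF^c\le Lh^2/2$. If $Q_i(y)=0$, then $\beta_i(y)=y$ and the integral is at most $(u-d-y)^+$.
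\end{proof}

\paragraph{Intuition.}
The system remembers by keeping its servers in separate groups. Each service spreads a group over a further $b-a$ units of time. A group can be gathered again by letting it fall idle and then restarting it with a burst of arrivals. But the customers left over from the previous burst must have abandoned first, and this takes time $d$.

For example, let $[a,b]=[9,10]$ and $d<12$. Every 15 units of time, send a large burst whose last customers abandon 12 units after it begins. Servers started at time $0$ finish during $[9,10]$ and $[18,20]$, and find customers waiting. They next finish during $[27,30]$, find nobody, and restart together at time $30$. Servers started at time $15$ follow the same schedule 15 units later. The two groups never mix, so their sizes are remembered forever.

In general, if each of two groups performs $N$ services per cycle, the bursts are $Nb/2$ apart and the queue must clear within $Na-Nb/2$. The groups stay apart if $N$ is odd and $N(b-a)<b/2$. This gives \eqref{eq:dstar}. The main task is to show that no other arrival pattern, periodic or not, does better.

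\section{Proof of the Main Results}\label{sec:proofs}

The central step is the uniqueness of complete solutions. Convergence then follows by compactness.

\begin{proposition}\label{prop:unique}
Under the hypotheses of Theorem~\ref{thm:forget}, there is at most one complete solution.
\end{proposition}

\begin{proof}
Suppose there are two. The bounds on $\lambda$ survive weak-$*$ limits, so we may assume that they form an extremal pair with $m<M$. By Lemma~\ref{lem:bounds}, $\Delta_A$ is uniformly continuous. Choose $\gamma\in(0,(M-m)/\Lambda]$ such that times of different colors are at least $\gamma$ apart.

Let $\Sigma=\bigcup_{n\ge1}\supp G^{n*}$. Since $G$ is not arithmetic, the distance from $x$ to $\Sigma$ tends to $0$ as $x\to\infty$ \citep[Section~V.4a]{F71}. If no red time were a reset, then $t-\Sigma$ would be red for each red $t$. There would be no room for blue times in the distant past. Therefore
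\begin{equation}\label{eq:reset}
 \text{every extremal pair with $m<M$ has a red reset.}
\end{equation}
We now treat the three hypotheses in turn.

\paragraph{Unbounded patience.}
If $d=\infty$, there are no resets by Lemma~\ref{lem:rule}. This contradicts \eqref{eq:reset}.

\paragraph{Arrival rate bounded below.}
Let $\lambda\ge\lambda_0>0$. If $Z_2(t)\to1$ as $t\to-\infty$, a further limit of shifts is an extremal pair with $m<M$ and $Z_2\equiv1$. That pair has no red reset, contradicting \eqref{eq:reset}. So $\liminf_{t\to-\infty}Z_2(t)<1$. As $Z_2=1+A_2-Y_2$ is uniformly continuous, there are intervals $I$ of a fixed positive length, arbitrarily far to the left, on which $Z_2<1$.

Let $g=A_2'\wedge\lambda_0$, which is defined almost everywhere. At almost every zero of $Q_2$ we have $Q_2'=0$ and $r_2=0$. There $A_2'=\lambda$ and $g=\lambda_0$. On the open set $\{Q_2>0\}$ we have $A_2=1+G*A_2$, so $A_2'\ge G*g$ a.e.\ on this set. Since $G*g\le\lambda_0$, we get $g\ge G*g$ a.e.\ on $\R$. Iterating,
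\[
 g(y)\ge\lambda_0\int 1_I(y-x)\,dG^{n*}(x)\qquad\text{for all $n$ and a.e.\ }y.
\]
Let $t$ be a red reset and $u=\phi(t)$. Take $I$ so far to the left that the interior of $u-I$ meets $\Sigma$. Then, for a suitable $n$, the right-hand side is bounded away from zero near $u$. So $A_2(u)-A_2(u-h)\ge ch$ for some $c>0$ and all small $h$. This contradicts \eqref{eq:flat}.

\paragraph{Patience at or above the threshold.}
Let $\supp G\supset[a,b]$ and $d\ge d^*(a,b)$. It is convenient to reverse time. Give $x$ the color of $-x$, put $\Phi(x)=-\phi(-x)\ge x$, and call $x$ a reset if $\Phi(x)>x$. The intervals $[x,\Phi(x)]$ and $\Phi(x)+[a,b]$ have the color of $x$. Hence, if $x<y$ have different colors,
\begin{equation}\label{eq:order}
 \Phi(x)+\gamma\le y,\qquad \Phi(x)+b<\Phi(y)+a .
\end{equation}
Suppose also that $x$ and $y$ are both resets, and let $u=-\Phi(x)$. Both queues are empty at time $-y$, so \eqref{eq:delay} gives
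\[
 M-m=|\Delta_A(u)-\Delta_A(-y)|\le\max_i\,[A_i(u)-A_i(-y)]\le\Lambda\,(y-\Phi(x)-d)^+ .
\]
Thus resets $x<y$ of different colors satisfy
\begin{equation}\label{eq:sep}
 y-\Phi(x)\ge d+\gamma .
\end{equation}

We next build a sequence of points with alternating colors. Start from a red point $x_0$ and put $x_{j+1}=\Phi(x_j)+b$. These points are red and tend to infinity. A blue point $y>x_0$ lies between some $x_j$ and $x_{j+1}$. It avoids the red intervals $[x_j,\Phi(x_j)]$ and $\Phi(x_j)+[a,b]$, so $x_j<y<\Phi(x_j)+a$. Define
\[
 \xi_0=x_j,\qquad \xi_1=y,\qquad \xi_{n+2}=\Phi(\xi_n)+a .
\]
The colors of the $\xi_n$ alternate. The sequence is increasing, by $\xi_0<\xi_1<\xi_2$ and \eqref{eq:order}.

Fix $n$, and put $y_0=\xi_n$ and $y_{j+1}=\Phi(y_j)+b$. Induction with \eqref{eq:order} gives $y_j<\xi_{n+1+2j}$, and these two points have different colors. Since $\Phi(y_j)\ge\Phi(\xi_n)+jb$, we obtain
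\begin{equation}\label{eq:speed}
 \xi_{n+1+2j}\ge\Phi(\xi_n)+jb+\gamma,\qquad n,j\ge0 .
\end{equation}
In particular, $\xi_n-nb/2$ is bounded below. We will contradict this.

Call $n$ a reset index if $\xi_n$ is a reset. For any other index, $\xi_{n+2}=\xi_n+a$. Since $a<b$, there are infinitely many reset indices of each parity. Let $n_1<n_2<\cdots$ be those reset indices for which the next reset index has the other parity. Write that next index as $n_i+N_i$, so that $N_i$ is odd. We claim that
\begin{equation}\label{eq:key}
 \xi_{n_i+N_i}-\Phi(\xi_{n_i})\ge N_i(a-b/2)+\gamma .
\end{equation}
If $2N_i(b-a)<b$, then $N_i(a-b/2)\le d^*(a,b)\le d$, and \eqref{eq:key} follows from \eqref{eq:sep}. If $2N_i(b-a)\ge b$, then $N_i(a-b/2)\le(N_i-1)b/2$, and \eqref{eq:key} follows from \eqref{eq:speed} with $j=(N_i-1)/2$.

Let $D_i=n_{i+1}-n_i$. This number is odd and at least $N_i$. No reset index lies strictly between $n_i$ and $n_i+N_i$, and none in $(n_i,n_{i+1}]$ has the parity of $n_i$. Therefore
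\[
 \xi_{n_i+N_i}=\xi_{n_i+1}+\frac{N_i-1}{2}\,a,\qquad
 \xi_{n_{i+1}+1}=\Phi(\xi_{n_i})+\frac{D_i+1}{2}\,a .
\]
Combining these identities with \eqref{eq:key} gives
\[
 \xi_{n_{i+1}+1}-\xi_{n_i+1}\le\frac{D_ia+N_i(b-a)}{2}-\gamma\le\frac{D_ib}{2}-\gamma .
\]
Summing over $i$ shows that $\xi_{n_i+1}-n_ib/2\to-\infty$, which is the desired contradiction.
\end{proof}

We can now prove the four theorems.

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
Apply Lemma~\ref{lem:shift} to the solutions started empty at the times $-n$. This gives a complete solution $\cX_*$, which is unique by Proposition~\ref{prop:unique}. Moreover $w_*\le W$, with the constant $W$ of Lemma~\ref{lem:bounds}.

Suppose that uniform convergence fails. Then there are $\varepsilon>0$, admissible rates $\lambda_n$ and initial conditions, and times $t_n\to\infty$ with $\|\cX_n(t_n)-\cX_{*,n}(t_n)\|\ge\varepsilon$. Apply Lemma~\ref{lem:shift} to both sequences. The limits are complete solutions with a common admissible rate, and their states at time $0$ are at least $\varepsilon$ apart. This contradicts Proposition~\ref{prop:unique}.
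\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
For $\eta\ge0$, put
\[
 P=\frac{Nb+\eta}{k},\qquad T=Na-(k-1)P<P,\qquad J_j=[ja,\,jb+\eta].
\]
First let $\eta=0$. Then $T=N(b/k-(b-a))>d$. Let $1\le j<N$. Since $k$ and $N$ are coprime, $jb$ is congruent modulo $P$ to $ib/k$ for some $1\le i<N$. So $J_j$ is congruent to $[ib/k-j(b-a),\,ib/k]$. This interval lies in $(0,T)$, because $N(b-a)<b/k$. By continuity, we can fix $\eta\in(0,a)$ so small that $T>d\vee2\eta$ and
\[
 J_1\cup\dots\cup J_{N-1}\subset O:=[\eta,T-\eta]+\{0,P,\dots,(k-1)P\}.
\]

Let $\lambda=\Lambda$ on $[0,T-d)+P\mathbb Z$ and $\lambda=0$ elsewhere, and start the system empty. At a time in $[T,P]+P\mathbb Z$, nothing has arrived during the last $d$ units of time. So on each of these intervals $Q=0$ and $A$ is constant.

Since $\beta\ge0$, equation \eqref{eq:balance} gives $A(t)+Q(t)\ge q(0,t)$. The function $q(0,t)/\Lambda$ does not depend on $\Lambda$, and it is continuous and positive on the compact set $O$. The bound \eqref{eq:incr} does not depend on $\Lambda$ either. So we can fix $\Lambda$ so large that $Q>0$ on $O$ and $1/\Lambda<\eta\wedge(T-d)$.

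Before time $1/\Lambda$ we have $Z(t)\le\Lambda t<1$ and no service is completed. So $A(t)=Z(t)=\Lambda t$ on $[0,1/\Lambda]$. Let $\tau=\inf\{t>1/\Lambda:Z(t)<1\}$ and $\nu(t)=(\Lambda t^+)\wedge1$. On $[0,\tau]$ we have $A=\nu+G*A$, that is, $A=\sum_{j\ge0}G^{j*}*\nu$. The $j$th term increases only on $J_j$. Hence, on $[0,\tau+a]$, the process $Y=1+G*A$ increases only on $\bigcup_{j\ge1}J_j$.

Suppose that $\tau<Na$. Since $Q(\tau)=0$, the time $\tau$ is not in $O$, and so it is in none of the $J_j$ with $j\ge1$. Then $Y$ is constant near $\tau$, and $Z=1+A-Y$ is nondecreasing near $\tau$. This contradicts the definition of $\tau$.

Thus $\tau\ge Na=(k-1)P+T$, and $X(jP)=1$ for $j=1,\dots,k-1$. On $[0,Na]$ only the terms with $j<N$ contribute to $A$, and $A$ is constant on $[Na,kP]$. So all fluid that enters service by time $kP$ does so by time $(N-1)b+\eta=kP-b$. Hence $X(kP)=0$. By uniqueness, the solution has period $kP$.
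\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency follows from Theorem~\ref{thm:forget}(iii). If $b=\infty$, apply it to the interval $[a,2a+1]$, whose threshold is $0$.

For necessity, suppose first that $F$ is constant on $[\omega_1,\omega_2]\subset[0,d)$ with $\omega_1<\omega_2$. As in \citet{Z13}, take the constant rate $\lambda=\mu/F^c(\omega_1)$. For each $\omega\in[\omega_1,\omega_2]$, the functions $A(t)=\mu t$ and $\beta(t)=t-\omega$ define an equilibrium with $Z=1$ and $Q=\lambda\int_0^\omega F^c$. These equilibria are distinct, so the initial state is not forgotten.

Suppose next that $d<d^*(a,b)$. Then Theorem~\ref{thm:sub} applies with $k=2$ and some odd $N$. The solution found there and its shift by $P$ have the same arrival rate. Their values of $X$ differ by $1$ at every multiple of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:period}]
We use the following known result; see \citet{N90} or \citet[Chapter~4]{LN12}. For each $n$ there is an integer $K_n\ge1$ with this property. If $D\subset\R^n$ is compact and $\Theta:D\to D$ is nonexpansive in the supremum norm, then $\Theta^{jK_n}x$ converges as $j\to\infty$ for every $x\in D$. If $\Theta$ is an isometry, then $\|\Theta^{K_n}x-x\|_\infty=\|\Theta^{(j+1)K_n}x-\Theta^{jK_n}x\|_\infty\to0$, so $\Theta^{K_n}$ is the identity.

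Let $[a,b]\subset\supp G$ with $a<b$. Choose a finite set $\Gamma\subset[0,2\ell+b]$ that meets every closed subinterval of length $b-a$. The number $n=|\Gamma|^2$ depends only on $G$. For a complete solution, define
\[
 V_s(A)=\bigl(A(s+x)-A(s+y)\bigr)_{x,y\in\Gamma}\in\R^n .
\]
These vectors are uniformly bounded by \eqref{eq:incr}. We claim that, for any two complete solutions,
\begin{equation}\label{eq:embed}
 \lim_{s\to-\infty}\|V_s(A_1)-V_s(A_2)\|_\infty=M-m .
\end{equation}
This is clear if $m=M$. Otherwise, every sequence of shifts to $-\infty$ has a subsequence that converges to an extremal pair. For that pair, take a red $t\in[\ell+b,2\ell+b]$. The red interval $\phi(t)-[a,b]$ lies in $[0,2\ell+b]$, so $\Gamma$ contains a red point. Likewise $\Gamma$ contains a blue point. This proves \eqref{eq:embed}.

Let $V(A)$ be the limit of $V_{-j}(A)$ along a fixed free ultrafilter on the positive integers. By \eqref{eq:embed}, $V$ maps the set of complete solutions, with the distance $M-m$, isometrically onto a bounded subset of $(\R^n,\|\cdot\|_\infty)$. The time shift by $P$ preserves this distance, so it extends to an isometry of the compact closure of that subset. Hence every complete solution has period $KP$, where $K=K_n$. Weak-$*$ limits of shifts of $\lambda$ also have period $P$. So Lemma~\ref{lem:shift} gives $\|\cX(t+KP)-\cX(t)\|\to0$ for every solution.

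For the last assertion, give the solution the index $1$. Choose multiples $t_j\to\infty$ of $KP$ along which its shifts converge to a complete solution, and give that limit the index $2$. Since the limit has period $KP$, we have $Q_1(t_j)-Q_2(t_j)\to0$, and for each $y\ge0$,
\[
 \psi_j(y):=\sup_{0\le v\le y}|\Delta_A(t_j-v)-\Delta_A(t_j)|\to0 .
\]
Also $\psi_j(y)\le(1+y/\delta)/p$ by \eqref{eq:incr}. By Lemma~\ref{lem:compare}(a), on $[t_j,\infty)$ both $\Delta_A$ and $\Delta_E$ differ from $\Delta_A(t_j)$ by at most
\[
 |Q_1(t_j)-Q_2(t_j)|+\frac1p\sum_{k\ge0}z(t_j+k\delta)+\frac1p\int(1+x/\delta)\,\psi_j(x)\,dG(x).
\]
Under the two moment assumptions, this tends to $0$. So $\Delta_A$ and $\Delta_E$ have a common finite limit at $+\infty$. Every limit of shifts of the pair to $+\infty$ therefore has $m=M$. By Lemma~\ref{lem:shift}, $\|\cX_1(t)-\cX_2(t)\|\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

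Under time-varying demand, random service times and unique equilibria do not ensure that a many-server fluid model forgets its initial state. When the service distribution is supported on an interval, the additional requirement is exactly $d\ge d^*(a,b)$. For supports with gaps, Theorems~\ref{thm:forget} and~\ref{thm:sub} give conditions on each side, but we have no exact criterion. Our compactness argument gives no rate of convergence. We also do not know whether the condition of Theorem~\ref{thm:sub} is necessary for a response with least period $kP$ when $k\ge3$.

\appendix
\section{Some Auxiliary Lemmas}\label{sec:aux}

Only Assumption~\ref{as:GF} and the bound $0\le\lambda\le\Lambda$ are used here.

\paragraph{Existence and uniqueness.}
Results of this kind appear in \citet{Z13} and \citet{LZ19}. We include a proof for our formulation.

\begin{lemma}\label{lem:exist}
Every valid initial condition gives exactly one solution.
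\end{lemma}

\begin{proof}
For $s\le s'\le t$ and $\theta>0$, splitting the integral according to whether $F^c\ge\theta$ gives
\[
 0\le r(s,t)-r(s',t)\le(L/\theta)\,[q(s,t)-q(s',t)]+\Lambda\theta .
\]
So we may define $\alpha(t,y)=r(s,t)$, where $s\in[\beta(0),t]$ solves $q(s,t)=y^+\wedge q(\beta(0),t)$. This function is bounded and measurable. It is continuous and nondecreasing in $y$, and it vanishes for $y\le0$.

Given a continuous nondecreasing $A$ that vanishes on $(-\infty,0]$, put $Y=1-z+G*A$ and solve
\[
 E'=\lambda-\alpha(t,E-Y),\qquad E(0)=Q(0).
\]
A solution exists by Carath\'eodory's theorem. Since $\alpha$ is monotone, the solution is unique, and $Y\mapsto E$ is nonexpansive in the supremum norm on each $[0,t]$. The function $E\wedge Y$ vanishes at $0$. It is nondecreasing, because $Y$ is nondecreasing and $E'\ge0$ wherever $E<Y$. On successive intervals of length $\delta$, the map $A\mapsto E\wedge Y$ is a contraction with constant $G(\delta)=1-p$. So it has a unique fixed point. By \eqref{eq:system}, every solution is such a fixed point.

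Conversely, take the fixed point and put $Q=E-A$ and $Z=1+A-Y$. For $s\ge\beta(0)$, the function $q(s,\cdot)$ solves $y'=\lambda-\alpha(t,y)$ on $[s^+,\infty)$, while $dQ=[\lambda-\alpha(t,Q)]\,dt-dA$. So the inequality $Q\le q(s,\cdot)$ persists once it holds. Taking $s=\beta(0)$ shows that $q(s,t)=Q(t)$ has a largest solution $\beta(t)\le t$. Taking $s=\beta(t)$ shows that $\beta$ is nondecreasing. Equations \eqref{eq:R}--\eqref{eq:nonidling} now hold by construction.
\end{proof}

\paragraph{Bounds on the flow and the waiting time.}
The next estimates are uniform in the arrival rate. They do not require a finite mean patience time.

\begin{lemma}\label{lem:bounds}
There are a constant $W$ and a function $\chi$ with $\chi(0+)=0$, depending only on $F$, $G$ and $\Lambda$, with the following properties. For every solution or complete solution and $h\le\delta$, the increments of $A$, $E$ and $Y$ over $[t,t+h]$ are at most $z(t)+\chi(h)$ in absolute value. For every solution, if $t_0\ge\ell$ and $z(t_0)\le1/4$, then $w(t)\le W$ for all $t\ge w(0)+2t_0$.
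\end{lemma}

\begin{proof}
The function $E$ is $\Lambda$-Lipschitz. By \eqref{eq:incr},
\[
 0\le Y(t+h)-Y(t)\le z(t)+\frac1p\sum_{k\ge-1}\ \sup_{k\delta\le x\le(k+1)\delta}[G(x+h)-G(x)].
\]
The $k$th term is at most $G^c(k\delta)$ and tends to $0$ with $h$. So the sum tends to $0$. Since $A=E\wedge Y$, the first assertion follows.

Choose $W>\ell$ with $4\ell\Lambda F^c(W-\ell)\le1$. Suppose that $t\ge t_0$ and $w(t)>W$. Then $Z(t)=1$, so \eqref{eq:Z}, \eqref{eq:constants} and \eqref{eq:incr} give $A(t)-A(t-\ell)\ge1/2$. By \eqref{eq:fcfs},
\[
 1/2\le\Lambda F^c(W-\ell)\,[\beta(t)-\beta(t-\ell)].
\]
Thus $\beta(t)-\beta(t-\ell)\ge2\ell$, that is, $w(t-\ell)\ge w(t)+\ell$. Repeat this step until a time $s\in[0,t_0)$ is reached. Then $w(s)>t-t_0$. But $w(s)\le w(0)+t_0$, because $\beta$ is nondecreasing. Hence $t<w(0)+2t_0$.
\end{proof}

\paragraph{Limits of time shifts.}
Consider a sequence of solutions with rates $\lambda_n\le\Lambda$, and times $t_n$, in one of two settings. In the first, the solutions are complete and the $w_n$ have a common bound. In the second, $t_n\to\infty$, $w_n(0)\le w_0$ and $z_n\le z_0$, where $z_0$ tends to $0$ at infinity.

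\begin{lemma}\label{lem:shift}
Along a subsequence, $\lambda_n(t_n+\cdot)$ converges weak-$*$ in $L^\infty(\R)$ to a rate $\lambda$, and there is a complete solution for $\lambda$ such that
\[
 A_n(t_n+\cdot)-A_n(t_n)\to A,\qquad Q_n(t_n+\cdot)\to Q
\]
locally uniformly, and $\|\cX_n(t_n+t)-\cX(t)\|\to0$ for every $t$.
\end{lemma}

\begin{proof}
Choose the subsequence so that the shifted rates converge weak-$*$. By Lemma~\ref{lem:bounds} and the Arzel\`a--Ascoli argument, we may assume that the shifted $A_n$ and $Q_n$ converge locally uniformly to continuous limits. By Helly's theorem, we may assume that $\beta_n(t_n+t)-t_n\to\beta(t)$ for every $t$, where $\beta$ is nondecreasing and $t-\beta(t)$ is bounded.

The integral in \eqref{eq:R} and the abandonment rate then converge at each time. So \eqref{eq:balance} passes to the limit by bounded convergence. In \eqref{eq:Z}, the term $z_n$ vanishes in the limit, and the contribution of the distant past is uniformly small by \eqref{eq:incr}. So \eqref{eq:Z} and \eqref{eq:nonidling} pass to the limit as well. The functions of $x$ in \eqref{eq:R} and \eqref{eq:Z} are monotone, and their limits are continuous and vanish at infinity. Hence they converge uniformly in $x$. Finally, we normalize $\beta$ as in Section~\ref{sec:model}.
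\end{proof}

\paragraph{A comparison result.}
Take two solutions with the same arrival rate, of which the second is complete. Let $z$ belong to the first. If the first is not complete, assume that $s\ge0$ below.

\begin{lemma}\label{lem:compare}
(a) Let $\psi$ be nondecreasing and vanish on $(-\infty,0]$. Suppose that $\Delta_E(s)\le c$ and $\Delta_A(s-y)\le c+\psi(y)$ for all $y\ge0$. Then, on $[s,s+n\delta]$,
\[
 \Delta_A\vee\Delta_E\le c+\frac1p\sum_{k=0}^{n-1}h_k,\qquad h_k=z(s+k\delta)+\int\psi(x-k\delta)\,dG(x).
\]
The same statement holds for $-\Delta_A$ and $-\Delta_E$.

(b) If both solutions are complete, then $m$ and $M$ are finite, and as $s\to-\infty$,
\[
 \max_{[s-\ell,s]}(\Delta_A\vee\Delta_E)\to M,\qquad \min_{[s-\ell,s]}(\Delta_A\wedge\Delta_E)\to m .
\]
\end{lemma}

\begin{proof}
(a) By \eqref{eq:system}, $\Delta_A\le\Delta_E\vee\Delta_Y$ and $|\Delta_Y-G*\Delta_A|\le z$. Wherever $\Delta_E>\Delta_Y$ we have $Q_1\ge Q_2$, and so $\Delta_E'\le0$ by \eqref{eq:diff}. Therefore, for $t\ge s$,
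\begin{equation}\label{eq:max}
 \Delta_A(t)\vee\Delta_E(t)\le\Delta_E(s)\vee\max_{[s,t]}\Delta_Y .
\end{equation}
Let $c_k=c\vee\max_{[s,s+k\delta]}(\Delta_A\vee\Delta_E)$, so that $c_0=c$. Take $t\in[s+k\delta,s+(k+1)\delta]$. Then $\Delta_A(t-x)-\psi(x-k\delta)$ is at most $c_{k+1}$ for $0\le x\le\delta$, and at most $c_k$ for $x>\delta$. Hence
\[
 \Delta_Y(t)\le(1-p)c_{k+1}+pc_k+h_k .
\]
Applying \eqref{eq:max} from time $s+k\delta$ gives $c_{k+1}\le(1-p)c_{k+1}+pc_k+h_k$, that is, $c_{k+1}\le c_k+h_k/p$. The argument is unchanged if all signs are reversed.

(b) Let $\Omega(y)=\sup_{|t-t'|\le y}|\Delta_A(t)-\Delta_A(t')|$. This function is nondecreasing and subadditive, and it is finite by \eqref{eq:incr}. Let $B=\sup|Q_1-Q_2|$, which is finite because $w_1$ and $w_2$ are bounded. Fix $n\ge1$ and apply (a) with
\[
 c=\Delta_A(s)+\Omega(\ell)+B,\qquad \psi(y)=\Omega(n\delta)\,\#\{j\ge0:\ y>\ell+jn\delta\}.
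\]
By \eqref{eq:constants},
\[
 \frac1p\sum_{k<n}h_k=\frac{\Omega(n\delta)}{p}\sum_{k<n}\sum_{j\ge0}G^c\bigl(\ell+(jn+k)\delta\bigr)\le\frac{\Omega(n\delta)}4 .
\]
Using both signs and all $s$, we get $\Omega(n\delta)\le\Omega(\ell)+B+\Omega(n\delta)/4$. So $\Omega$ is bounded, and $m$ and $M$ are finite.

Let $M_s=\max_{[s-\ell,s]}(\Delta_A\vee\Delta_E)$. Apply (a) with $c=M_s$ and $\psi=(M-M_s)1_{(\ell,\infty)}$. This gives
\[
 \sup_{[s,\infty)}(\Delta_A\vee\Delta_E)\le M_s+(M-M_s)/4 .
\]
The left-hand side tends to $M$ as $s\to-\infty$, so $M_s\to M$. The minimum is treated in the same way.
\end{proof}

\end{document}
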